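# One Edge Too Sharp: Short Proofs and Counterexamples for the Uncertainty-Perception Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Cohen, Rivlin and Freedman places the least error entropy power attainable under a Rényi perception constraint between two explicit curves. We show that this theorem is false as stated, so it has no proof at full strength. Its lower bound fails for Gaussian denoising in every dimension and at every positive perception index. Its upper bound fails for a uniform signal on the line. We then give short proofs of corrected statements. The claimed formula is exact when both the posterior and the estimator are Gaussian, and one quadratic inequality proves this. For arbitrary distributions, we obtain a two-sided, dimension-free tradeoff with optimal exponential rates. We also reprove the accompanying theorem for general divergences, apart from two edge cases in which it fails.

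## 1 Introduction

A restoration algorithm that imitates the posterior distribution must randomize its output, and this randomness spreads out its error. Blau and Michaeli [1] quantified the cost in distortion, showing that posterior sampling doubles the minimum mean squared error. Cohen, Rivlin and Freedman [2] studied the cost in entropy power. They defined $U(P)$ as the least error entropy power at perception index $P$. For the Rényi divergence of order $1/2$, their main result [2, Theorem 2], restated in [3, Theorem 3], asserts that

$$\eta(P)\,N(X|Y)\le U(P)\le \eta(P)\,N(X_G|Y),\qquad \eta(P)=2e^{2P/d}-\sqrt{(2e^{2P/d}-1)^2-1}. \tag{1}$$

Here $X_G$ is a Gaussian counterpart of the signal $X\in\mathbb R^d$.

The argument in [2] replaces the signal and the estimator by Gaussians, and then applies Lagrange multipliers. The replacement controls the objective but also changes the constraint, so inequality (8) of [2] does not follow. A simple estimator shows that the gap cannot be filled. Return a posterior sample with probability $e^{-P}$, and a point very near the posterior mean otherwise. This meets the constraint, and for Gaussian posteriors it gives $U(P)\le(1+e^{-P})N(X|Y)$. Yet $\eta(P)\to2$ as $d\to\infty$. We know of no earlier correction of (1).

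Our contributions are: (i) short proofs of the general properties of $U$ and of the Gaussian formula behind (1); (ii) counterexamples to both inequalities in (1); (iii) replacement bounds valid for all distributions. The replacement lower bound uses the rearrangement inequality of Wang and Madiman [4], which, unlike Gaussian replacement, respects the constraint. Table 1 fixes the notation. All logarithms are natural.

**Table 1: Notation.**

| Quantity | Definition |
|---|---|
| Differential entropy | $h(p)=-\int p\log p$ |
| Conditional entropy power | $N(X\vert Y)=\frac1{2\pi e}e^{2h(X\vert Y)/d}$ |
| Rényi divergence of order $1/2$ | $D_{1/2}(p,q)=-2\log\int\sqrt{pq}$ |
| Binary entropy | $H_b(t)=-t\log t-(1-t)\log(1-t)$ |

## 2 The Uncertainty-Perception Tradeoff

**Problem Formulation** We use the setting of [2], with its regularity conventions made explicit.

**Assumption 1** (Signal). *The observation $Y$ has no atoms, $\mathbb E\|X\|^2<\infty$, and $X$ has posterior densities $p_y$ with $\mathbb E|h(p_Y)|<\infty$.*

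**Assumption 2** (Estimators). *An estimator $\hat X$ has conditional densities $q_y$, is independent of $X$ given $Y$, and is integrable with $\mathbb E\hat X=\mathbb EX$.*

A divergence $D_v$ is a nonnegative measurable function of two densities that vanishes exactly when they agree. The divergence of an estimator is $\mathbb E D_v(p_Y,q_Y)$, and

$$U(P)=\inf\big\{N(\hat X-X|Y):\ \mathbb E D_v(p_Y,q_Y)\le P\big\}.$$

We write an infimum because a minimizer need not exist. Let $\mu_y$ and $\Sigma_y$ be the posterior mean and covariance, and set

$$N=N(X|Y),\qquad N_G=\exp\big(\tfrac1d\,\mathbb E\log\det\Sigma_Y\big).$$

The proofs in [2] take $N(X_G|Y)$ to mean $N_G$, while the statements suggest the value $(\det\operatorname{Cov}X)^{1/d}\ge N_G$. Our bounds and counterexamples apply under either reading.

**The Uncertainty-Perception Plane** We begin with the properties that hold for every divergence.

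**Theorem 1.** *For any divergence $D_v$:*

1. *$U$ is non-increasing, hence quasi-linear. Moreover, $\log U$ is convex, so $U$ is continuous on $(0,\infty)$.*
2. *$N\le U(P)\le 2N_G\le 2N\exp\big(\frac2d\mathbb E D_{KL}(p_Y,g_Y)\big)$ for any Gaussian densities $g_y$.*
3. *If $U(P)>\inf U$, every minimizer at $P$ has divergence exactly $P$. If all estimators have finite divergence, this holds at every $P$.*

This recovers [2, Theorem 1], without its convexity hypothesis on $D_v$, except for continuity at $P=0$ and the existence of a minimizer on the boundary. Appendix B shows that both of these can fail.

From now on, $D_v=D_{1/2}$. The next theorem identifies the problem that $\eta$ solves.

**Theorem 2.** *Suppose that every $p_y$ is Gaussian. Among estimators with Gaussian $q_y$ and divergence at most $P$, the minimum of $N(\hat X-X|Y)$ is $\eta(P)N$. The function $\eta$ is convex and takes values in $(1,2]$.*

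This formula is due to [2, equations (10)–(20)], where it comes from a matrix stationarity condition. Our proof reduces it to a scalar quadratic and establishes global optimality directly. The next theorem shows that the formula does not extend as (1) claims.

**Theorem 3.** *Both inequalities in (1) are false.*

1. *If $p_y=\mathcal N(\mu_y,I)$ for all $y$, then $U(P)<\eta(P)N$ for every $d\ge1$ and every $P>0$.*
2. *If $X$ is uniform on $[0,1]$ and independent of $Y$, then $U(P)>\eta(P)N_G$ at $P=\log(25/24)$.*

The first case includes ordinary denoising, with $X\sim\mathcal N(0,2I)$ observed in independent $\mathcal N(0,2I)$ noise.

**A Dimension-Free Tradeoff** The qualitative conclusion of [2] survives: any finite perception index forces the uncertainty strictly above $N$.

**Theorem 4.** *For every distribution, every dimension and every $P\ge0$,*

$$\Big(1+\frac{e^{-2P}}{\pi^2}\Big)N\ \le\ U(P)\ \le\ \big(1+e^{-P}\big)N_G .$$

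*Neither exponential rate can be improved in a bound valid for all $d$. Indeed, Gaussian posteriors have $N=N_G$ and satisfy*

$$U(P)\le(1+e^{-2P})N\quad\text{if } d=1,\qquad U(P)\ge\big(1+\tfrac19e^{-P}\big)N\quad\text{if } d\ge3.$$

We do not claim that the constant $1/\pi^2$ is optimal. At $P=0$, the entropy power inequality [5] gives the stronger bound $U(0)\ge2N$, so (1) is correct at that point.

## 3 Numeric Evaluation

The experiments in [2] use $d=243$. Table 2 evaluates the claimed lower bound and our upper bound for Gaussian posteriors in that dimension. The discrepancy is large. In particular, the convergence $\eta(P)\to2$, interpreted in [2] as a curse of dimensionality, comes from restricting the estimator to be Gaussian.

**Table 2: Bounds on $U(P)/N$ for Gaussian posteriors, $d=243$.**

| $P$ | Lower bound claimed in (1) | Upper bound of Theorem 4 |
|---|---|---|
| 0.1 | 1.944 | 1.905 |
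| 1 | 1.834 | 1.368 |
| 5 | 1.666 | 1.007 |

## 4 Conclusion

The curve $\eta$ describes Gaussian estimation of Gaussian posteriors, where it has a proof of a few lines. For the unrestricted problem, neither side of (1) holds in general. A strict tradeoff between uncertainty and perception nevertheless holds for every distribution, with bounds that do not depend on the dimension.

## References

[1] Blau, Y., Michaeli, T.: The perception-distortion tradeoff. In: CVPR, pp. 6228–6237 (2018)

[2] Cohen, R., Rivlin, E., Freedman, D.: The double-edged sword: Perception and uncertainty in inverse problems. In: Mathematics of Modern Machine Learning Workshop at NeurIPS (2023)

[3] Cohen, R., Kligvasser, I., Rivlin, E., Freedman, D.: Looks too good to be true: An information-theoretic analysis of hallucinations in generative restoration models. In: NeurIPS (2024). arXiv:2405.16475

[4] Wang, L., Madiman, M.: Beyond the entropy power inequality, via rearrangements. IEEE Trans. Inf. Theory **60**(9), 5116–5137 (2014). Numbering follows arXiv:1307.6018

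[5] Cover, T.M., Thomas, J.A.: Elements of Information Theory, 2nd edn. Wiley (2006)

[6] Hardy, G.H.: A note on two inequalities. J. London Math. Soc. **11**, 167–170 (1936)

[7] Lyapunov, A.A.: Sur les fonctions-vecteurs complètement additives. Izv. Akad. Nauk SSSR Ser. Mat. **4**, 465–478 (1940)

[8] Zamir, R., Feder, M.: On universal quantization by randomized uniform/lattice quantizers. IEEE Trans. Inf. Theory **38**(2), 428–436 (1992)

## A Information-Theory Preliminaries

Let $\varphi$ be the Gaussian density with the same mean and covariance $\Sigma$ as $p$, so that $h(\varphi)=\frac12\log\det(2\pi e\Sigma)$. For any Gaussian $g$, the function $\log g$ is quadratic, so $\int p\log g=\int\varphi\log g$. Nonnegativity of relative entropy then gives

$$h(p)\le h(\varphi)\le h(p)+D_{KL}(p,g). \tag{2}$$

Write $W=\hat X-X$. Conditioning on $\hat X$ gives the first inequality below, and comparison with the density proportional to $e^{-\|w\|}$ gives the second:

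$$h(p_y)\le h(W|Y=y)\le C_d+\mathbb E\big[\|W\|\,\big|\,Y=y\big]. \tag{3}$$

In particular, the error entropy is integrable in $y$.

For any almost everywhere positive weight $\omega$, the Cauchy–Schwarz inequality gives

$$e^{-D_{1/2}(p,q)}\le\int q\,\omega\cdot\int p/\omega . \tag{4}$$

Our use of (4) follows Hardy's proof of Carlson's inequality [6].

We also quote two published results. Neither is needed for Theorem 2 or Theorem 3.

**Lemma 1** (Lyapunov's convexity theorem [7]). *If $Y$ has no atoms, $f(Y)$ is an integrable vector in $\mathbb R^k$, and $t\in[0,1]$, then some measurable set $A$ satisfies $\mathbb E[1_A(Y)f(Y)]=t\,\mathbb Ef(Y)$.*

**Lemma 2** (Rearrangement [4, Main Theorem, Lemmas II.2 and III.1, Proposition III.3]). *Let $p,q$ be densities on $\mathbb R^d$ with finite first moments and with $h(p)$ finite. Their spherically symmetric decreasing rearrangements $p^*,q^*$ have finite first moments and satisfy*

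$$h(p^*)=h(p),\qquad h(p^*\star q^*)\le h(p\star q),\qquad D_{1/2}(p^*,q^*)\le D_{1/2}(p,q),$$

*where $\star$ denotes convolution.*

## B Proof of Theorem 1

*Bounds.* Averaging (3) gives $U(P)\ge N$. As in [1, 2], posterior sampling, $q_y=p_y$, is always feasible and has error covariance $2\Sigma_y$. Both upper bounds now follow from (2).

*Monotonicity and convexity.* The feasible set grows with $P$, so $U$ is non-increasing. For convexity we use time sharing. Take two estimators of finite divergence, and for $i=0,1$ let $f_i(y)\in\mathbb R^{d+2}$ list their error entropy, divergence and mean given $Y=y$. Apply Lemma 1 to $f_1-f_0$, and use estimator 1 on $A$ and estimator 0 elsewhere. The three averaged quantities become $(1-t)\mathbb Ef_0+t\,\mathbb Ef_1$. Thus the new estimator is unbiased, and $\log U$ is convex.

*Boundary.* Suppose that a minimizer at $P$ has divergence $P'<P$. Then $U(P')=U(P)$. Since $\log U$ is convex and non-increasing, $U(P)=\inf U$.

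If all estimators have finite divergence, this minimizer must therefore be optimal among all estimators. That is impossible. Let $S$ indicate whether $\hat X_1$ exceeds its conditional median. The conditional mean of $W_1$ depends on $S$, so $h(W|Y,S)<h(W|Y)$. For each $y$, condition $q_y$ on the half with the smaller error entropy, and then add a constant vector to restore unbiasedness. The result is a strictly better estimator. ∎

*The two exceptions.* Take $p_y=\mathcal N(\mu_y,I)$ and the divergence $D_v(p,q)=1_{\{p\ne q\}}\min(1,\operatorname{tr}\operatorname{Cov}q)$. Then $U(0)=2$, while the estimators $\mathcal N(\mu_y,\varepsilon I)$ show that $U(P)=1$ for all $P>0$. So $U$ can be discontinuous at $0$. Total variation is convex and bounded, so for that divergence the boundary is empty when $P$ is large.

## C Proof of Theorem 2

Let a feasible Gaussian estimator have covariances $\Gamma_y$. Put

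$$a=N,\qquad b=N(\hat X|Y),\qquad u=N(W|Y),\qquad c=e^{2P/d}.$$

The Gaussian integral gives

$$D_{1/2}(p_y,q_y)\ge\log\frac{\det\big((\Sigma_y+\Gamma_y)/2\big)}{\sqrt{\det\Sigma_y\det\Gamma_y}},$$

with equality when the means agree. Averaging over $y$ yields $u^2\le4cab$.

Next, as in the usual proof of Minkowski's determinant inequality, apply the arithmetic-geometric mean inequality over the eigenvalues and over $Y$:

$$\frac au+\frac bu\le\frac1d\,\mathbb E\operatorname{tr}\big[(\Sigma_Y+\Gamma_Y)^{-1}\Sigma_Y\big]+\frac1d\,\mathbb E\operatorname{tr}\big[(\Sigma_Y+\Gamma_Y)^{-1}\Gamma_Y\big]=1.$$

Hence $u^2\le4ca(u-a)$. So $u/a$ is at least the smaller root of $x^2-4cx+4c$, which is $\eta(P)$. Every step is an equality for $q_y=\mathcal N\big(\mu_y,(\eta(P)-1)\Sigma_y\big)$.

Finally, $\eta=1+e^{-2s}$ with $s=\operatorname{arcosh}e^{P/d}\ge0$. The derivative $s'=d^{-1}(1-e^{-2P/d})^{-1/2}$ is decreasing, so $s$ is concave and $\eta$ is convex. ∎

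## D Proof of Theorem 3

**The lower bound fails.** Translate by $\mu_y$, so that the posterior is $p=\mathcal N(0,I)$. Put $\gamma=\eta(P)-1\in(0,1)$ and $q=\mathcal N(0,\gamma I)$. By Appendix C, $D_{1/2}(p,q)=P$.

On the unit ball, the functions $1$, $\|x\|^2$ and $\sqrt{p/q}$ are linearly independent. Let $f$ be the component of $\sqrt{p/q}$ orthogonal to the first two in $L^2$ of the ball, extended by zero. It is bounded, radial and nonzero. For small $\varepsilon$, the function $q+\varepsilon f$ is therefore a centered density with second moment $\gamma d$. Moreover,

$$\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\int\sqrt{p\,(q+\varepsilon f)}=\frac12\int f\sqrt{p/q}=\frac12\int f^2>0 .$$

So its divergence is strictly below $P$ for small $\varepsilon>0$.

Now mix in $\mathcal N(0,\frac\gamma2I)$ with a small weight $\delta>0$. The divergence rises by at most $-\log(1-\delta)$, so the estimator stays feasible, and its second moment falls below $\gamma d$. By (2) and the arithmetic-geometric mean inequality,

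$$U(P)\le\tfrac1d\,\mathbb E\|W\|^2<1+\gamma=\eta(P)N.$$

**The upper bound fails.** Here $\eta(P)=25/16$ and $N_G=\operatorname{Var}X=1/12$, so (1) claims that $U(P)\le25/192<0.1303$.

Take any feasible estimator, fix $y$, and let $F$ be the distribution function of $q_y$. The error has density $r(w)=F(w+1)-F(w)$. We fold this density modulo 1, as in the analysis of dithered quantization [8]. For $t\in[0,1]$, the numbers $r(t+k)$, $k\in\mathbb Z$, sum to $1$, and those with $k<0$ sum to $F(t)$. Merging outcomes cannot increase entropy, so

$$h(W|Y=y)=-\int_0^1\sum_kr(t+k)\log r(t+k)\,dt\ \ge\ \int_0^1H_b(F(t))\,dt .$$

Apply (4) with $\omega=1/(1+H_b\circ F)$ to obtain

$$e^{-D_{1/2}(p_y,q_y)}\le J\,\big(1+h(W|Y=y)\big),\qquad J=\int_0^1\frac{du}{1+H_b(u)} .$$

Averaging and using Jensen's inequality gives $1+h(W|Y)\ge e^{-P}/J$.

It remains to bound $J$. We have $\int_0^1H_b=\frac12$. The expansion $(1-u)\log(1-u)=-u+\sum_{k\ge2}\frac{u^k}{k(k-1)}$ gives

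$$\int_0^1H_b^2=\frac{10}{27}-\sum_{k\ge2}\frac{2}{k(k-1)(k+2)^2}<\frac{10}{27}-\frac1{16}-\frac1{75}-\frac1{216}<0.29 .$$

Hence $\int_0^1(H_b-\frac12)^2<\frac1{25}$. Integrating the identity

$$\frac1{1+H_b}=\frac23-\frac49\Big(H_b-\frac12\Big)+\frac49\cdot\frac{(H_b-\frac12)^2}{1+H_b}$$

yields $J\le\frac23+\frac4{225}=\frac{154}{225}$. Therefore $h(W|Y)\ge\frac{24}{25}\cdot\frac{225}{154}-1=\frac{31}{77}$, and

$$U(P)\ge\frac{e^{-15/77}}{2\pi}>0.1309>\frac{25}{192}.\qquad∎$$

## E Proof of Theorem 4

**Upper bound.** Take

$$q_y=e^{-P}p_y+(1-e^{-P})\,\mathcal N(\mu_y,\varepsilon\Sigma_y).$$

This estimator is unbiased, and it is feasible because $q_y\ge e^{-P}p_y$. Its error covariance is at most $(1+e^{-P}+\varepsilon)\Sigma_y$. Apply (2) and let $\varepsilon\to0$.

**Lower bound.** It suffices to show that independent $X\sim p$ and $Z\sim q$, with $p,q$ as in Lemma 2, satisfy

$$\frac2d\big(h(Z-X)-h(X)\big)\ge\frac{e^{-2D_{1/2}(p,q)}}{\pi^2}. \tag{5}$$

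Indeed, we can then apply (5) for each $y$, average using Jensen's inequality, and use $e^x\ge1+x$.

The densities of $X$ and $-X$ have the same rearrangement. By Lemma 2, we may therefore assume that $p$ and $q$ are spherically symmetric. Let $F$ be the common distribution function of the coordinates of $X$, and set

$$W=Z-X,\qquad \psi=F-\tfrac12,\qquad v=\mathbb E\,\psi(Z_1)^2 .$$

Write $Z_i=S_iA_i$ with $A_i=|Z_i|$. Given $A=(A_1,\dots,A_d)$, the signs $S_i$ are independent and fair, and the sign of $W_i$ equals $S_i$ with probability $F(A_i)$. Fano's inequality [5], applied to each sign conditionally on $A$, gives

$$h(W)-h(X)=I(Z;W)\ge I(S;W|A)\ge\sum_{i=1}^d\mathbb E\big[\log2-H_b(F(A_i))\big]\ge2dv. \tag{6}$$

The last step uses $\log2-H_b(t)\ge2(t-\frac12)^2$ and the fact that $\psi$ is odd.

Since $\psi(X_1)$ is uniform on $[-\frac12,\frac12]$, inequality (4) with $\omega(x)=\lambda+\psi(x_1)^2$ gives, for every $\lambda>0$,

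$$e^{-D_{1/2}(p,q)}\le(\lambda+v)\int_{\mathbb R}\frac{dt}{\lambda+t^2}=\frac{\pi(\lambda+v)}{\sqrt\lambda}.$$

The infimum over $\lambda$ is $2\pi\sqrt v$. Thus $4v\ge e^{-2D_{1/2}(p,q)}/\pi^2$, which together with (6) proves (5).

**Sharpness of the rates.** Let the posteriors be Gaussian. If $d=1$, Theorem 2 gives

$$U(P)/N-1\le\eta(P)-1=e^{-2\operatorname{arcosh}e^P}\le e^{-2P}.$$

Now let $d\ge3$. An invertible affine map applied to both $X$ and $Z$ preserves the divergence and $h(Z-X)-h(X)$. So we may take $p=\mathcal N(0,I)=p^*$, and then rearrange $q$ as above. The variables $\psi(X_i)$ are now independent and uniform on $[-\frac12,\frac12]$.

Use the weight $\omega(x)=\frac1d\sum_i\psi(x_i)^2$, for which $\int q\,\omega=v$. This weight is the average of the corresponding means over all triples of coordinates. Convexity of $t\mapsto1/t$ therefore gives

$$\int p/\omega\le\int_{[-1/2,1/2]^3}\frac{3\,du}{\|u\|^2}\le\int_{\|u\|\le\sqrt3/2}\frac{3\,du}{\|u\|^2}=6\sqrt3\,\pi<36 .$$

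By (4), $4v\ge e^{-D_{1/2}(p,q)}/9$. Substituting into (6) and averaging as before yields $U(P)\ge(1+e^{-P}/9)N$. ∎
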